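# Optimal Goal Ladders for Present-biased Agents in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions for present-biased agents in progress-based tasks are usually built from all-or-nothing goals. We ask whether a goal is the right shape for a reward. We use the continuous-time model of Akagi, Kim and Kurashima, with a naive agent, effort cost $v^\alpha$ for $\alpha>1$, and any continuously differentiable discount function whose discount rate is non-increasing. The intervener announces a non-decreasing reward function of final progress, paid at the deadline. The function may not exceed $M$, and the amount actually paid may not exceed $R$, where $0<R\le M$.

We solve this problem exactly and show that finite ladders of goals approach the optimum however the agent breaks ties. When $M>R$, a single goal is optimal only under exponential discounting. When $M=R$ and discounting is hyperbolic, a single goal is optimal for every deadline if and only if $\alpha\le2$.

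## 1 Introduction

People who fall behind on a plan often lower their sights instead of quitting. Consider a runner in a month-long program with bronze, silver and gold prizes for 60, 80 and 100 kilometers. She aims at gold in the first week, settles for silver in the third, and finishes with bronze. The gold prize is never paid, yet it produced her early kilometers, and those made bronze worth finishing.

Akagi, Kim and Kurashima [1] introduced a continuous-time model of such *progress-based tasks*. Their agent is naive: at each instant it follows the plan with the least perceived cost, without foreseeing that it will replan. It is rewarded if it reaches one goal by a deadline. They found the best goal under exponential discounting, and under hyperbolic discounting with quadratic cost. In both cases, a goal that the agent starts and later abandons brings no advantage.

A single goal leaves the agent only two choices, to continue or to quit, so it cannot produce the runner's behavior. This paper asks for the best reward among *all* non-decreasing functions of final progress. We bound the largest advertised reward by $M$ and the reward paid by $R\le M$. The budget of [1] is the case $M=R$.

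The difficulty is that the agent chooses from the same reward function at every instant, and each choice changes the costs it will face later. Assuming a power cost and a continuous, non-increasing discount rate, we obtain three results.

First, under every reward function the agent's target can only fall. The payment is determined by the agent's trajectory and its initial perceived surplus (Theorem 1).

Second, we give a formula for the maximum progress and construct a reward function attaining it (Theorem 2). Finite ladders with a unique trajectory come arbitrarily close (Theorem 3). For hyperbolic discounting with quadratic cost, the solution is elementary up to one scalar equation (Corollary 2).

Third, we determine when a single goal is optimal (Theorems 4 and 5). For $M>R$, this happens only under exponential discounting. For $M=R$ and the discount function $(1+k\tau)^{-\mu}$, it happens for every deadline exactly when $\mu\ge(\alpha-1)^2$. The hyperbolic case solved in [1] lies on this boundary. Under either kind of budget, there are parameters for which single goals lose an arbitrarily large factor.

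The appendix contains the proofs.

## 2 Related Work

Kleinberg and Oren [5] modeled a present-biased agent as moving through a task graph. Placing rewards optimally in that model is computationally hard [6, 7], and this literature already distinguishes rewards offered from rewards collected. Akagi, Marumo and Kurashima [2] obtained a tractable model by restricting attention to progress-based tasks. It was extended to continuous time in [1] and to general $\beta$–$\delta$ discounting in [3]. The recent paper [4] also develops a continuous-time model for designing goals and rewards.

To our knowledge, this line of work has not optimized the shape of the reward, although we did not have the full text of [4]. We claim no novelty for statements that concern only single goals.

Attracting a naive agent with an option it will not use is a familiar idea in contract theory; see Eliaz and Spiegler [8], Heidhues and Kőszegi [9], and Gottlieb and Zhang [10]. Here the intervener observes only final progress and makes one payment, so no option can be reserved for a particular date. Kaufmann [11] studies falling work plans caused by projection bias, with the rewards taken as given.

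Our main tools are the envelope argument of Milgrom and Segal [12] and the ironing method of Mussa and Rosen [13] and Myerson [14]. Gravin et al. [15] earlier connected present bias with optimal pricing, treating a random bias as the buyer's type. In our problem the types are the successive selves of one deterministic agent.

## 3 Formulation of the Model

**Reward Function.** The agent accumulates progress during $[0,T]$, starting from $0$. At time $T$ it receives $r(x(T))$, where $x(T)$ is its final progress. A *reward function* $r:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is bounded, non-decreasing and right-continuous, and is announced at time $0$. A *ladder* is a reward function with finitely many values. A *single goal* is a multiple of $\mathbf 1[\,\cdot\ge\theta]$.

**Discount Function.** A delay $\tau$ is discounted by $D(\tau)\in(0,1]$, with $D(0)=1$. Throughout the paper we assume that $D$ is continuously differentiable and that the discount rate
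$$\rho(\tau):=-D'(\tau)/D(\tau)$$
is non-increasing. This is the usual condition of decreasing impatience [16]. It covers exponential discounting (constant $\rho$), finite mixtures of exponentials, and generalized hyperbolic discounting $D(\tau)=(1+k\tau)^{-\mu}$ with $k,\mu>0$ [17]. Hyperbolic discounting is the case $\mu=1$.

**Perceived Cost.** Fix $\alpha>1$. In state $(t,x)$, a plan is a non-decreasing absolutely continuous function $y$ on $[t,T]$ with $y(t)=x$. Its perceived cost is
$$\mathcal P[y]:=\int_t^T D(s-t)\,y'(s)^\alpha\,ds-D(T-t)\,r(y(T)).$$
This is the functional of [1], with $r$ in place of a single goal.

**Agent Behavior Model.** Write $\tau=T-t$, and define
$$w(\tau):=D(\tau)^{-\frac1{\alpha-1}},\qquad W(\tau):=\int_0^\tau w(s)\,ds,\qquad \zeta(t):=D(\tau)W(\tau)^{\alpha-1}.$$
By Hölder's inequality, the unique cheapest plan ending at $\theta\ge x$ has speed $(\theta-x)w(s-t)/W(\tau)$. Its effort cost is $(\theta-x)^\alpha/W(\tau)^{\alpha-1}$. The agent therefore chooses a *target*, meaning a maximizer of
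$$r(\theta)-\frac{(\theta-x)^\alpha}{\zeta(t)}\quad\text{over }\theta\ge x.\tag{1}$$
The maximum value $V\ge0$ is its *perceived surplus*.

A *trajectory* of $r$ is an absolutely continuous function $x$ on $[0,T]$ with $x(0)=0$ such that, for almost every $t$,
$$x'(t)=\frac{\theta-x(t)}{W(T-t)}\quad\text{for some target }\theta\text{ at }(t,x(t)).\tag{2}$$
This definition allows ties to be broken in any way.

## 4 Properties of the Model

### 4.1 Bias Index and Progress Clock

Define the *bias index*
$$B(\tau):=\int_0^\tau\big(\rho(s)-\rho(\tau)\big)w(s)\,ds.$$
It is continuous and non-decreasing, with $B(0)=0$. Moreover, $B(T)=0$ exactly when discounting is exponential on $[0,T]$.

As shown in [1], an agent that keeps one target has completed the fraction
$$p(t):=1-\exp\Big(-\int_0^t\frac{ds}{W(T-s)}\Big)$$
of it by time $t$. We use $p$ as a clock, and write $x(p)$ and $V(p)$ for progress and surplus on this clock. Set
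$$C(p):=\frac{(1-p)^\alpha}{\zeta(t)},\qquad K(p):=\frac{C(p)}{1-p},\qquad b(p):=B(T-t).$$
Thus $\theta^\alpha C(p)$ is the remaining effort cost, in units of reward, for an agent that has always aimed at $\theta$.

**Proposition 1.** *The clock is a $C^1$ diffeomorphism from $[0,T]$ onto $[0,1]$. The function $K$ extends to a positive, continuous, non-decreasing function on $[0,1]$, and*
$$h(p):=-C'(p)=(1-b(p))K(p).\tag{3}$$
*Let $p^*:=\min\{p:b(p)\le1\}$. Then $h<0$ on $[0,p^*)$, and $h$ is non-negative and non-decreasing on $[p^*,1]$.*

Hence $C$ has maximum $C^*:=C(p^*)$. The highest single goal that the agent completes for reward $R$ is $(R/C^*)^{1/\alpha}$. Perceived cost initially rises, which is what causes abandonment, exactly when $B(T)>1$. For hyperbolic discounting with $\alpha=2$ we have $B(\tau)=k^2\tau^2/(2+2k\tau)$, which recovers the threshold $kT=1+\sqrt3$ of [1].

### 4.2 Formula for the Payment

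**Theorem 1.** *Let $x$ be a trajectory of any reward function $r$.*

*(a) The largest target is the one followed at almost every time. It is non-increasing and tends to $x(T)$. On the progress clock, $x$ is concave and has bounded slope $m=dx/dp$.*

*(b) The surplus satisfies $V(p)=V(0)+\int_0^p h\,m^\alpha$ and tends to the payment as $p\to1$. In real time,*
$$r(x(T))=V(0)+\int_0^T\frac{1-B(T-t)}{D(T-t)}\,x'(t)^\alpha\,dt.\tag{4}$$

An exponential agent must be repaid its whole effort cost, compounded to the deadline. A present-biased agent needs to be repaid only the fraction $1-B$. Where $B>1$, effort enters the payment with a negative sign, because it uses up surplus that the agent expected to receive.

## 5 Optimal Reward-Function Problem

For $0<R\le M<\infty$, define
$$X(R,M):=\sup\big\{x(T): x\text{ is a trajectory of some }r,\ \ \sup r\le M,\ \ r(x(T))\le R\big\}.$$
For example, $R$ may be what an employer intends to spend and $M$ the largest bonus it can credibly promise.

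For $\lambda\in[0,1]$, let $F_\lambda(0):=0$ and
$$F_\lambda(p):=\begin{cases}\lambda C(p),&0<p\le p^*,\\ C^*-(1-\lambda)C(p),&p^*<p\le1.\end{cases}$$
Let $f_\lambda$ be the right derivative of the greatest convex minorant of $F_\lambda$. Put
$$I_\lambda:=\int_0^1f_\lambda(p)^{-\frac1{\alpha-1}}dp\in(0,\infty],\qquad S_\lambda:=\lambda M+(1-\lambda)R.$$

**Theorem 2.** *The supremum is attained, and*
$$X(R,M)=\min_{0\le\lambda\le1}S_\lambda^{\frac1\alpha}\,I_\lambda^{\frac{\alpha-1}\alpha}.\tag{5}$$
*The optimal trajectory $x^*$ is unique. For any minimizing $\lambda$, its slope on the progress clock is*
$$m^*(p)=(S_\lambda/I_\lambda)^{\frac1\alpha}f_\lambda(p)^{-\frac1{\alpha-1}}>0.\tag{6}$$
*An optimal reward function $r^*$ is zero below $X(R,M)$ and constant from the initial target $m^*(0)$ onward. For $X(R,M)\le\theta\le m^*(0)$ it is*
$$r^*(\theta)=\inf_{0\le p<1}\left\{\int_{p^*}^ph\,(m^*)^\alpha+C(p)\Big(\frac{\theta-x^*(p)}{1-p}\Big)^\alpha\right\}.\tag{7}$$

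The definition of $X$ lets the intervener break ties, and $r^*$ may offer a continuum of targets. Neither feature affects the value.

**Theorem 3.** *For every $\varepsilon>0$ there is a ladder $r$ with $\sup r\le M$ that has exactly one trajectory $x$. This trajectory satisfies $r(x(T))\le R$ and $x(T)\ge X(R,M)-\varepsilon$.*

The solution simplifies when the cap $M$ is large. For $B(T)\le1$, let
$$\Phi:=\int_0^T\Big(\frac{D(\tau)}{1-B(\tau)}\Big)^{\frac1{\alpha-1}}d\tau\in(0,\infty].$$

**Corollary 1.** *Fix $R$.*

*(a) If $B(T)<1$, then $X(R,M)=R^{1/\alpha}\Phi^{(\alpha-1)/\alpha}$ for all sufficiently large $M$. For these $M$, the function $r^*$ jumps from $0$ to $R$ at $X(R,M)$ and is convex from there to the initial target.*

*(b) If $B(T)=1$, then $X(R,M)\to R^{1/\alpha}\Phi^{(\alpha-1)/\alpha}$ as $M\to\infty$.*

*(c) If $B(T)>1$, then $X(R,M)=\Theta(M^{1/\alpha})$ as $M\to\infty$.*

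For the hyperbolic case of [1], we can evaluate (5) for every budget. Set
$$z_T:=\frac{kT}{kT+2},\qquad \bar z:=\min\Big(z_T,\frac1{\sqrt3}\Big),\qquad J(a):=\frac{\operatorname{artanh}(\sqrt3a)}{\sqrt3},$$
$$Q(a):=\bar z-\bar z^3-a+a^3+(1-3a^2)^2J(a),$$
where $Q$ is extended continuously to $a=1/\sqrt3$.

**Corollary 2.** *Let $D(\tau)=1/(1+k\tau)$ and $\alpha=2$. Let $a$ be the largest number in $[0,\bar z]$ with $Q(a)\ge(R/M)Q(0)$. Then*
$$X(R,M)=\sqrt{\frac{2R}{kQ(a)}}\,\Big(z_T-a+(1-3a^2)J(a)\Big).\tag{8}$$

**Shape of the Reward.** The reward in Corollary 1(a) is a quota bonus followed by an accelerating commission. A non-exponential agent begins by aiming above the quota and finishes exactly on it. The commission is never paid.

**Effect of $M$.** At $M=R$ we have $a=0$, and (8) is the optimal goal of [1]. For $kT=8$, formula (8) exceeds that goal by about 18% when $M=2R$ and about 47% when $M=5R$. The payment is $R$ in each case.

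**Effect of Abandonment.** By (6), the optimal trajectory never stops early. Large gains are possible even when no single goal is ever abandoned midway. In Corollary 2, take $kT=1+\sqrt3$. By (4), any positive progress must be paid for, so a single goal yields at most $(R/C^*)^{1/2}$ whatever $M$ is. But $\Phi=\infty$, so ladders yield unbounded progress as $M\to\infty$.

## 6 Optimality of a Single Goal

We now compare $X(R,M)$ with all single goals that meet the two budgets, including goals that the agent abandons.

**Theorem 4.**

*(a) If $M>R$, a single goal attains $X(R,M)$ if and only if discounting is exponential on $[0,T]$.*

*(b) A single goal attains $X(R,R)$ if and only if*
$$C(p)\ge p\,C^*\quad\text{for all }p\in[0,p^*].\tag{9}$$

Condition (9) has a marginal interpretation. Suppose we add a slightly higher goal, which the agent follows until clock time $p$. The head start reduces the reward needed at the hardest moment in proportion to $pC^*$. The higher goal requires a premium proportional to $C(p)$. The addition helps when the saving exceeds the premium.

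**Theorem 5.** *Let $D(\tau)=(1+k\tau)^{-\mu}$ and $M=R$, with $k,\mu,\alpha,R$ fixed.*

*(a) If $\mu\ge(\alpha-1)^2$, a single goal is optimal for every $T$.*

*(b) If $\mu<(\alpha-1)^2$, no single goal is optimal once $T$ is sufficiently large.*

*(c) If $\mu=(\alpha-1)^2/\alpha$, the progress from single goals stays bounded as $T\to\infty$, whereas $X(R,R)=\Omega\big((\log T)^{(\alpha-1)/\alpha}\big)$.*

The goals found in [1] are therefore optimal among all reward functions bounded by $R$. Under hyperbolic discounting, quadratic cost is the steepest power cost for which one goal suffices at every deadline. At $\alpha=(3+\sqrt5)/2$, the loss from using one goal is unbounded.

## 7 Conclusion

We determined the optimal reward on final progress for a naive agent with power cost and a continuous, non-increasing discount rate. If the intervener may advertise more than it pays, every such agent with non-exponential discounting makes more progress under a suitable ladder than under any single goal. The agent keeps working until the deadline, so the absence of abandonment does not show that a scheme is free of exploitation. Our analysis assumes that the agent's parameters are known. Mixed populations and agents who anticipate their own replanning remain open.

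## Appendix A. Existing Results in Convex Analysis

**Fact A** ([18], Section 8.3). Let $\Omega$ be a convex subset of a real vector space. Let $\varphi:\Omega\to\mathbb R$ be concave, and let $g_0,g_1:\Omega\to\mathbb R$ be convex and both negative at some common point. Suppose that $u^*$ maximizes $\varphi$ subject to $g_0,g_1\le0$. Then there are $\lambda_0,\lambda_1\ge0$ such that $\lambda_ig_i(u^*)=0$ and $u^*$ maximizes $\varphi-\lambda_0g_0-\lambda_1g_1$ on $\Omega$.

We also use the standard properties of convex minorants that underlie ironing.

**Fact B.** Let $F$ be bounded and lower semicontinuous on $[0,1]$. Its greatest convex minorant $\hat F$ is continuous, equals $F$ at $0$ and $1$, and is affine on each component of the open set $\{F>\hat F\}$. At an interior point where $F=\hat F$ and $F$ is differentiable, $\hat F$ is differentiable with the same derivative.

## Appendix B. Proofs

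From B.2 onward, trajectories are written on the progress clock, so final progress is $x(1)$.

### B.1 Proof of Proposition 1

Since $w$ is positive and $C^1$ with $w(0)=1$, the function $1/W(\tau)-1/\tau$ is bounded. Hence $(1-p(t))/\tau$ has a positive finite limit as $t\to T$. It follows that $p(T)=1$ and that
$$p'(t)=\frac{1-p}{W(\tau)},\qquad K=\frac{p'(t)^{\alpha-1}}{D(\tau)}\tag{10}$$
are positive and continuous on the closed interval.

From $(\alpha-1)w'=\rho w$ we obtain
$$B=(\alpha-1)(w-1)-\rho W,\qquad \frac{d}{dt}\log K=(\alpha-1)\frac{w-1}{W}-\rho=\frac BW.\tag{11}$$
Thus $(1-p)K'(p)=bK\ge0$. Differentiating $C=(1-p)K$ gives (3). The remaining claims follow because $b$ is continuous and non-increasing, with $b(1)=0$. ∎

### B.2 Proof of Theorem 1

On the progress clock, (2) says that $x(p)+(1-p)m(p)$ is a target for almost every $p$. For $p<1$ and $\theta\ge0$, put
$$n(p,\theta):=\frac{(\theta-x(p))_+}{1-p},\qquad E(p,\theta):=C(p)\,n(p,\theta)^\alpha.$$
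Since $r$ is non-decreasing, $V(p)=\max_{\theta\ge0}\{r(\theta)-E(p,\theta)\}$. The function $r$ is upper semicontinuous, and $r$, $x$ and $\zeta$ are bounded. So maximizers exist and lie in one compact interval.

For $\theta$ in this interval and $p,q$ in a compact subset of $[0,1)$, the difference $|E(p,\theta)-E(q,\theta)|$ is at most a constant times $|p-q|+|x(p)-x(q)|$. The same bound holds for $V$, so $V$ is locally absolutely continuous.

**The surplus.** Call $p\in(0,1)$ *regular* if $x$ and $V$ are differentiable at $p$ and $x(p)+(1-p)m(p)$ is a target. Almost every $p$ is regular. At such a point,
$$\partial_pE=-h\,n^\alpha+\alpha K n^{\alpha-1}(n-m).$$
Define the regret
$$G(p,\theta):=V(p)+E(p,\theta)-r(\theta)\ge0.$$
If $\theta$ is a target at a regular $p$, then $G(\cdot,\theta)$ is minimized at $p$, so $\partial_pG(p,\theta)=0$. The target being followed has $n=m$, which gives $V'=hm^\alpha$. Consequently, for every $\theta$,
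$$\partial_pG=K\big[\alpha n^{\alpha-1}(n-m)-(1-b)(n^\alpha-m^\alpha)\big].\tag{12}$$

We record two properties of the bracket in (12).

- **(P1)** It is positive if $n>m\ge0$. Indeed, $b\ge0$ and $0<n^\alpha-m^\alpha<\alpha n^{\alpha-1}(n-m)$.
- **(P2)** It is negative if $0<n<m$ and $(1-b)m^{\alpha-1}\le n^{\alpha-1}$. This is immediate for $b\ge1$. For $b<1$, use $m^\alpha-n^\alpha<\alpha m^{\alpha-1}(m-n)$.

**The target falls.** Let $\theta(p)$ be the largest target. At a regular point, $\partial_pG(p,\theta(p))=0$, so (P1) shows that $\theta(p)$ is the target followed.

Fix $p<q<1$. The set $\{s\in[p,q]:\theta(s)\ge\theta(q)\}$ is closed, because $G$ is lower semicontinuous and targets are bounded. Let $s_0$ be its least element. If $s_0>p$, then $\theta(s)<\theta(s_0)$ on $[p,s_0)$. By (P1), $G(\cdot,\theta(s_0))$ then strictly increases on $[p,s_0]$ to the value $0$, contradicting $G\ge0$. Hence $\theta(p)\ge\theta(q)$.

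**Concavity.** Use the version $m(p)=(\theta(p)-x(p))/(1-p)$ of the slope, defined for all $p<1$. Since $(x/(1-p))'=\theta/(1-p)^2$ almost everywhere, for $p<q$ we have
$$m(q)-m(p)=\frac{\theta(q)}{1-q}-\frac{\theta(p)}{1-p}-\int_p^q\frac{\theta(s)}{(1-s)^2}ds\le\frac{\theta(q)-\theta(p)}{1-p}\le0.$$
So $m$ is non-increasing and bounded, and $\theta(p)=x(p)+(1-p)m(p)$ decreases to $x(1)$.

By right-continuity of $r$,
$$V(p)=r(\theta(p))-C(p)m(p)^\alpha\longrightarrow r(x(1)).$$
Changing variables with (3) and (10) gives (4). ∎

### B.3 Proof of Theorem 2

Let $\mathcal M$ be the cone of non-increasing right-continuous functions $m:[0,1)\to[0,\infty)$. Define
$$A_1(m):=C(0)m(0)^\alpha-\int_0^{p^*}h\,m^\alpha,\qquad A_0(m):=\int_{p^*}^1h\,m^\alpha,$$
and $A_\lambda:=\lambda A_1+(1-\lambda)A_0$.

**Step 1: a relaxation.** Let $m\in\mathcal M$ be the right derivative of a feasible trajectory. Since $m(0)\le\theta(0)$, we have $V(0)+C(0)m(0)^\alpha\le r(\theta(0))\le M$. Theorem 1 then gives
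$$A_1(m)+V(p^*)\le M,\qquad A_0(m)+V(p^*)=r(x(1))\le R.$$
As $V(p^*)\ge0$, the value $X(R,M)$ is at most that of
$$\max_{m\in\mathcal M}\int_0^1m\quad\text{subject to}\quad A_1(m)\le M,\quad A_0(m)\le R.\tag{13}$$

Feasible functions are bounded by $(M/C(0))^{1/\alpha}$. Helly's selection theorem and dominated convergence therefore give a maximizer $m^*$. (Passing to the right-continuous version of a limit can only lower its value at $0$.) In the variable $u=m^\alpha\in\mathcal M$, the constraints are linear and the objective is strictly concave. Thus $m^*$ is unique.

**Step 2: solving the relaxation.** For $m\in\mathcal M$, write $m(p)^\alpha=\pi((p,1])$ with $\pi$ a finite measure on $(0,1]$. Fubini's theorem gives
$$A_\lambda(m)=\int F_\lambda\,d\pi\ge\int\hat F_\lambda\,d\pi=\int_0^1f_\lambda m^\alpha.\tag{14}$$
Equality holds if $m$ is constant on each component of $\{F_\lambda>\hat F_\lambda\}$. Also $f_\lambda\ge0$, because $F_\lambda\ge0=F_\lambda(0)$. By Hölder's inequality, every feasible $m$ satisfies
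$$\int_0^1m\le S_\lambda^{1/\alpha}I_\lambda^{(\alpha-1)/\alpha}\quad\text{for every }\lambda.\tag{15}$$

Apply Fact A in the variable $u$, with $g_0=A_0-R$ and $g_1=A_1-M$. Both are negative at $u=0$. The multipliers are not both zero, since the objective is unbounded on $\mathcal M$. Put $\lambda=\lambda_1/(\lambda_0+\lambda_1)$. Then $A_\lambda(m^*)=S_\lambda$, and $m^*$ maximizes $\int m$ under the single constraint $A_\lambda(m)\le S_\lambda$. Note for later use that $\lambda=0$ if $A_1(m^*)<M$.

For $L>0$, let $m_L:=\min(f_\lambda^{-1/(\alpha-1)},L)\in\mathcal M$. By Fact B, equality holds in (14), so
$$A_\lambda(m_L)=\int f_\lambda m_L^\alpha\le\int m_L.$$
Hence $(S_\lambda/\int m_L)^{1/\alpha}m_L$ meets the single constraint, and
$$\int m^*\ge S_\lambda^{1/\alpha}\Big(\int m_L\Big)^{(\alpha-1)/\alpha}.$$
Letting $L\to\infty$ shows that $m^*$ attains equality in (15). So the value of (13) is the right side of (5).

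For any minimizing $\lambda$, the equality case of Hölder's inequality gives (6) almost everywhere, and right-continuity gives it everywhere. In particular, $f_\lambda>0$ because $m^*$ is bounded, and $m^*>0$ because $f_\lambda$ is finite on $[0,1)$.

**Step 3: implementing a slope.** The relaxation ignores the possibility that the agent jumps early to a lower target. We give a condition that prevents this. For $m\in\mathcal M$, let $\bar m(p):=\frac1{1-p}\int_p^1m$.

**Lemma 1.** *Let $v\ge0$, and let $m\in\mathcal M$ be positive with*
$$(1-b(p))\,m(p)^{\alpha-1}\le\bar m(p)^{\alpha-1}\quad\text{for all }p<1.\tag{16}$$
*Then $x(p)=\int_0^pm$ is a trajectory of a reward function $r$ with $\sup r=v+A_1(m)$ and $r(x(1))=v+A_0(m)$. Its surplus is always at least $v$.*

*Proof.* With $E$ as in B.2, define
$$\theta(p):=x(p)+(1-p)m(p),\qquad V(p):=v+\int_{p^*}^ph\,m^\alpha,\qquad H(p,\theta):=V(p)+E(p,\theta).$$
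Proposition 1 gives $V\ge v$. Since $x$ is concave, $\theta(p)$ is non-increasing with limit $x(1)$.

Set $r(\theta):=0$ for $\theta<x(1)$, and otherwise
$$r(\theta):=\inf_{p<1}H\big(p,\min(\theta,\theta(0))\big).$$
This function is non-negative, bounded, non-decreasing and upper semicontinuous, so it is a reward function. It satisfies $r(\theta)\le H(p,\theta)$ for all $p$ and $\theta$.

Almost everywhere, $\partial_pH$ equals the right side of (12). For $\theta\ge x(1)$ we have
$$n\ge\bar m(p)>0,\qquad n-m=\frac{\theta-\theta(p)}{1-p}.$$
By (16), (P1) and (P2),
$$\operatorname{sign}\partial_pH(p,\theta)=\operatorname{sign}(\theta-\theta(p))\qquad(\theta\ge x(1)).\tag{17}$$
Thus $H(\cdot,\theta(q))$ is minimized at $q$, so $r(\theta(q))=H(q,\theta(q))$. Together with $r\le H(q,\cdot)$, this says that $\theta(q)$ is a target at $(q,x(q))$, with surplus $V(q)$. Hence $x$ is a trajectory.

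Finally, $\sup r=H(0,\theta(0))=v+A_1(m)$. Theorem 1 gives $r(x(1))=v+A_0(m)$. ∎

**Step 4: the optimizer satisfies (16).** The condition is trivial where $b\ge1$. It remains to consider points $p\ge p^*$ with $h(p)>0$.

On $(p^*,1]$, the function $F_\lambda$ is convex with derivative $(1-\lambda)h$. No component of $\{F_\lambda>\hat F_\lambda\}$ can start to the right of $p^*$, since on it $\hat F_\lambda$ would be a chord of this convex function. By Fact B, there is therefore $p_1\in[p^*,1]$ such that $f_\lambda$ is constant on $[p^*,p_1)$, equals $(1-\lambda)h$ on $[p_1,1)$, and is continuous on $[p^*,1)$.

It follows that $h/f_\lambda$, and hence $h\,(m^*)^{\alpha-1}$, is non-decreasing on $[p^*,1)$. For $s\ge p$ this gives
$$m^*(s)\ge m^*(p)\big(h(p)/h(s)\big)^{\frac1{\alpha-1}}.$$
The average of $h$ over $[p,1]$ is $C(p)/(1-p)=K(p)$. Jensen's inequality now yields
$$\bar m^*(p)\ge m^*(p)\big(h(p)/K(p)\big)^{\frac1{\alpha-1}}=m^*(p)(1-b(p))^{\frac1{\alpha-1}},$$
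which is (16).

Lemma 1 with $v=0$ implements $m^*$ by the reward function (7), within both budgets. So $X(R,M)$ equals the value of (13). Every optimal trajectory solves (13), and thus has slope $m^*$. ∎

### B.4 Proof of Theorem 3

**Step 1: approximation by a step function.** Write $m=m^*$ and $\beta:=(1-b)_+^{1/(\alpha-1)}$. The function $\beta$ is continuous, non-decreasing and at most $1$. Condition (16) reads $\beta m\le\bar m$.

Fix $\eta>0$. Let $\ell:=m(1-)$ and $q:=\min\{p:m(p)\le\ell+\eta\}<1$. If $q=0$, put $\hat m:=\ell+\eta$, which satisfies (16).

If $q>0$, we claim that $\beta(q)<1$. Otherwise, (16) at $q$ forces $m=\ell$ on $[q,1)$. Letting $p\uparrow q$ in (16) then gives $m(q-)\le\ell$, contradicting the definition of $q$. We may therefore set
$$\delta:=\eta(1-\beta(q))>0,\qquad \hat m:=\eta+\delta\left\lceil\frac{\max(m,\ell+\eta)}{\delta}\right\rceil.$$
For $p<q$,
$$\beta(p)\hat m(p)\le\beta(p)m(p)+\beta(q)\eta+\delta\le\bar m(p)+\eta\le\frac1{1-p}\int_p^1\hat m.$$
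On $[q,1)$ the function $\hat m$ is constant, so (16) holds there too.

In both cases, $\hat m\in\mathcal M$ is positive, has finitely many values, satisfies (16), and obeys $m\le\hat m\le m+3\eta$.

Choose $\kappa\in(0,1)$ with $\kappa X(R,M)\ge X(R,M)-\varepsilon$. For sufficiently small $\eta>0$ and $v>0$,
$$v+A_1(\kappa\hat m)\le M,\qquad v+A_0(\kappa\hat m)\le R.$$
Condition (16) is preserved by scaling. Apply Lemma 1 to $\kappa\hat m$, obtaining $r$ and $x$ with $x(1)\ge X(R,M)-\varepsilon$.

**Step 2: the ladder.** Let $x$ have slopes $m_1>\dots>m_N$ on the intervals $[p_{i-1},p_i)$, where $0=p_0<\dots<p_N=1$. Its targets on these intervals are constants $\theta_1>\dots>\theta_N=x(1)$. Define
$$\hat r(\theta):=\max\big(\{0\}\cup\{r(\theta_i):\theta_i\le\theta\}\big).$$
We have $\hat r\le r$, with equality at every $\theta_i$. So $x$ is a trajectory of $\hat r$ with the same surplus and payment.

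For $p<1$, the surplus is positive and $x(p)<\theta_N$. Hence every target of $\hat r$ at or near the state $(p,x(p))$ is one of the $\theta_i$. By (17), $\theta_i$ is a target at $(p,x(p))$ exactly when $p\in[p_{i-1},p_i]$.

**Step 3: uniqueness.** Suppose $\tilde x\ne x$ is another trajectory of $\hat r$. Let $s<1$ be the largest time such that they agree on $[0,s]$, and let $s\in[p_{i-1},p_i)$.

By continuity, the only possible targets near $(s,x(s))$ are $\theta_i$ and, if $s=p_{i-1}$ with $i\ge2$, also $\theta_{i-1}$. The largest target along $\tilde x$ is monotone by Theorem 1. It is therefore constant on some interval $(s,s')$.

Suppose it equals $\theta_{i-1}$. Then $\tilde x$ has slope $m_{i-1}$ there, and $n(p,\theta_i)\to m_i$ as $p\downarrow s$. Letting $p\uparrow s$ in (16) for $x$ gives
$$(1-b(s))m_{i-1}^{\alpha-1}\le m_i^{\alpha-1}.$$
By (12), (P2) and continuity, the regret of $\theta_i$ along $\tilde x$ has negative derivative just after $s$. This is impossible, since that regret is zero at $s$ and is never negative.

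The target is therefore $\theta_i$. Just after $s$, both $x$ and $\tilde x$ solve $y'=(\theta_i-y)/(1-p)$ with the same initial value. They agree beyond $s$, a contradiction. ∎

### B.5 Proof of Corollary 1

If $B(T)\le1$, then $p^*=0$, $F_0$ is convex and $f_0=h$. Equations (3) and (10) give $I_0=\Phi$.

(a) Here $h$ is bounded away from zero. The function $m=(R/\Phi)^{1/\alpha}h^{-1/(\alpha-1)}$ has $A_0(m)=R$, and is feasible in (13) once $M\ge A_1(m)$. It attains (15) with $\lambda=0$, so it equals $m^*$. Lemma 1 gives $r^*(x^*(1))=R$.

The target $\theta(p)$ is continuous, so it takes every value in $(x^*(1),\theta(0)]$. On a compact subinterval of these values, the infimum in (7) is attained within a compact range of $p$. Thus $r^*$ is locally Lipschitz there. Where it is differentiable, it is touched from above by $H(p,\cdot)$, so
$$(r^*)'(\theta(p))=\alpha K(p)m(p)^{\alpha-1}=\frac{\alpha(R/\Phi)^{(\alpha-1)/\alpha}}{1-b(p)}.$$
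A larger target corresponds to a smaller $p$, and $b$ is non-increasing. So this derivative is non-decreasing in the target. Convexity extends to the left endpoint by right-continuity.

(b) The upper bound is (15) with $\lambda=0$. For the lower bound, take the rescaled truncations $m_L$ from Step 2 of B.3 with $\lambda=0$. Each is feasible for large $M$, and we let $L\to\infty$.

(c) Here $p^*>0$, and $(M/C^*)^{1/\alpha}\mathbf 1_{[0,p^*)}$ is feasible in (13). Hence
$$p^*(M/C^*)^{1/\alpha}\le X(R,M)\le(M/C(0))^{1/\alpha}.\qquad∎$$

### B.6 Proof of Corollary 2

Put $z=k\tau/(k\tau+2)$. From $W=\tau(k\tau+2)/2$ we obtain
$$1-p=\frac z{z_T},\qquad C=\frac{k}{2z_T^2}(z-z^3),\qquad h=\frac k{2z_T}(1-3z^2).$$
So $C$ is concave in $p$, and $p^*$ corresponds to $z=\bar z$.

We have $Q'(a)=-12a(1-3a^2)J(a)$, so $Q$ is strictly decreasing on $[0,\bar z]$. If $\bar z=1/\sqrt3$, then $Q(\bar z)=0$. Since $R>0$, the chosen $a$ always satisfies $a<1/\sqrt3$. Define
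$$m:=z_T\sqrt{\frac{2R}{kQ(a)}}\cdot\frac{1-3a^2}{1-3\min(z,a)^2}.$$
Using $J'(a)=1/(1-3a^2)$, direct integration gives
$$A_0(m)=R,\qquad A_1(m)=R\,\frac{Q(0)}{Q(a)}\le M,$$
and shows that $\int m$ is the right side of (8).

To prove optimality, let $p_a:=1-a/z_T\ge p^*$ and define $\lambda$ by
$$1-\lambda=\frac{C^*}{C(p_a)+p_ah(p_a)}.$$
Concavity of $C$ gives $\lambda\in[0,1)$. The line $p\mapsto(1-\lambda)h(p_a)p$ is tangent at $p_a$ to the convex function $C^*-(1-\lambda)C$. It therefore lies below that function on $[p^*,1]$. On $[0,p^*]$ it lies below the concave function $\lambda C$, because it does so at both endpoints.

Thus $\hat F_\lambda$ follows this line up to $p_a$ and equals $F_\lambda$ afterward. So $f_\lambda(p)=(1-\lambda)h(\max(p,p_a))$, and $m$ is proportional to $1/f_\lambda$. Equality holds in (14) and in Hölder's inequality, giving $\int m=(A_\lambda(m)I_\lambda)^{1/2}$.

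Either $A_1(m)=M$, or $a=z_T$ and $\lambda=0$. In both cases $A_\lambda(m)=S_\lambda$, so $m$ attains (15). ∎

### B.7 Proof of Theorem 4

Under a single goal $\theta$, the target is $\theta$ whenever the agent works. By Theorem 1, its slope therefore has the form $\theta\mathbf 1_{[0,s)}$. Since $m^*>0$, a single goal can be optimal only if $m^*$ is constant. A constant slope $\theta$ has $A_0=A_1=C^*\theta^\alpha$. Recall also that a single goal achieves $(R/C^*)^{1/\alpha}$.

(a) Suppose $m^*$ is constant. Then $A_1(m^*)=A_0(m^*)\le R<M$, so the multiplier in B.3 is $\lambda=0$. The function $F_0$ is convex, with $f_0=\max(h,0)$. By (6), $h$ is a positive constant. Since $K(p)$ is the average of $h$ over $[p,1]$, we have $K=h$. Equation (3) gives $b\equiv0$, so discounting is exponential.

Conversely, $b\equiv0$ gives $h\equiv C^*$. Then (15) with $\lambda=0$ yields $X(R,M)\le(R/C^*)^{1/\alpha}$.

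(b) If (9) holds, then $F_1(p)\ge C^*p$ on $[0,1]$, with equality at both endpoints. So $f_1\equiv C^*$, and (15) gives $X(R,R)\le(R/C^*)^{1/\alpha}$.

Conversely, suppose $m^*$ is constant. By (6), $\hat F_\lambda(p)=C^*p$ for a minimizing $\lambda$. Hence $C^*p\le F_\lambda(p)\le C(p)$ on $(0,p^*]$, which proves (9). ∎

### B.8 Proof of Theorem 5

Put $\nu=\mu/(\alpha-1)$, $\sigma=1+k\tau$ and $\omega=kW/\sigma$. Then
$$w=\sigma^\nu,\qquad \rho=\frac{k\mu}\sigma,\qquad \omega=\frac{\sigma^\nu-\sigma^{-1}}{\nu+1}.$$
By (11), and since $B'=-\rho'W$,
$$0\le B=(\alpha-1)(\omega-1+\sigma^{-1})\le(\alpha-1)\omega,\qquad WB'=\mu\omega^2.$$

(a) Equations (3) and (11) give
$$\frac{dh}{dt}=\frac KW\big(WB'+B-B^2\big)\ge\frac KW\big(\mu-(\alpha-1)^2\big)\omega^2\ge0.$$
So $C$ is concave in $p$. If $p^*>0$, then $C(p)\ge(p/p^*)C^*\ge pC^*$ on $[0,p^*]$. If $p^*=0$, condition (9) is trivial. Theorem 4(b) applies in both cases.

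For (b) and (c), let $\tau^*$ be the unique solution of $B(\tau^*)=1$, and take $T>2\tau^*$. The range $p\le p^*$ corresponds to $\tau\in[\tau^*,T]$. On this range, with constants independent of $T$,
$$W\asymp\tau^{\nu+1},\qquad\zeta\asymp\tau^{\alpha-1},\qquad B=O(\tau^\nu).$$
Since $\int_{\tau^*}^\infty d\tau/W<\infty$, we have $1-p\asymp1$. It follows that
$$p'(t)\asymp\tau^{-\nu-1},\quad p=O(\tau^{-\nu}),\quad C\asymp K\asymp\tau^{1-\alpha},\quad |h|=O(\tau^{\nu+1-\alpha}),\quad C^*\asymp1.\tag{18}$$

(b) Here $\nu<\alpha-1$. At $t=T/2$, (18) gives $p\asymp T^{-\nu}$ and $C(p)\asymp T^{1-\alpha}$. So (9) fails for all sufficiently large $T$.

(c) Here $\alpha\nu=\alpha-1$. A single goal with slope $\theta\mathbf 1_{[0,s)}$, where $s>0$, has $A_1=\theta^\alpha C(\min(s,p^*))\le R$. By (18), its progress satisfies
$$\theta s\le s\Big(\frac R{C(\min(s,p^*))}\Big)^{1/\alpha}=O(1).$$

Now take $m=\max(\tau,\tau^*)^\nu$, viewed as a function of $p$. It belongs to $\mathcal M$, and (18) gives
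$$A_0(m)=O(1),\qquad A_1(m)=O\Big(1+\int_{\tau^*}^T\frac{d\tau}\tau\Big)=O(\log T),\qquad\int_0^1m=\Omega(\log T).$$
Multiplying $m$ by a sufficiently small constant times $(\log T)^{-1/\alpha}$ makes it feasible in (13). The value of (13) is $X(R,R)$, so $X(R,R)=\Omega\big((\log T)^{(\alpha-1)/\alpha}\big)$. ∎
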